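\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{On Robustness to Adversarial Examples and the Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awasthi, Dutta and Vijayaraghavan showed that robust quadratic classifiers on $\R^n$ can be learned in polynomial time if the $\ell_\infty$ radius of robustness may shrink by a factor $O(\sqrt{\log n})$. We ask how far this factor can be improved for classifiers that predict the largest of $k$ quadratic scores.

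Assuming $NP\ne RP$, we show that the best factor for proper learning is $\sqrt{2\ln k}+o(1)$ as $k\to\infty$, independently of the dimension. In particular, we prove that (a) the factor $\sqrt{2\ln k-O(\ln\ln k)}$ is NP-hard to achieve, even when a perfectly robust classifier is promised to exist, (b) a factor $\Omega(\sqrt{\log k})$ is needed to classify any fixed positive fraction of the data robustly, and (c) the factor $\sqrt{2\ln k+9}$ is achieved in polynomial time.
\end{abstract}

\section{Introduction}

A classifier is robust at an example if no small perturbation of the example makes it err. Robust classifiers may exist and still be hard to find. Awasthi, Dutta and Vijayaraghavan~\cite{ADV} measured this difficulty by a loss in radius. The data can be classified perfectly against perturbations of $\ell_\infty$ norm $\delta$, and an efficient learner must return a classifier of the same kind that withstands perturbations of norm $\delta/\gamma$. They achieved $\gamma=1$ for linear classifiers and $\gamma=O(\sqrt{\log n})$ for quadratic classifiers on $\R^n$.

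Their theory is written for two classes, and they note that their attacks extend to more. Indeed, a classifier that predicts the largest of $k$ scores can be attacked one pair of scores at a time, with a guarantee that does not depend on $k$. This suggests that the number of classes plays no role. \emph{Is that also true of learning? What is the smallest loss an efficient learner can achieve? Can the loss be avoided by giving up on most of the data?}

We show that for quadratic scores the number of classes determines the loss, and we find the loss up to an additive term that tends to zero.

\medskip\noindent\textbf{Our Contributions}

\smallskip\noindent\textbf{Computational Hardness.}
Our main result, Theorem~\ref{thm:hard}, says that unless $NP=RP$, a polynomial time learner with robust error $\eps<1/2$ must have
\[
\gamma^2\ \ge\ 2(1-2\eps)\ln k-O(\ln\ln k).
\]
The learner has to succeed only on realizable data, and need not certify its output. The reduction arranges the classes in a cycle. A learner can protect a class from its successor by raising its score, but it cannot do so all the way around.

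\smallskip\noindent\textbf{Weak Learning and Many Classes.}
For every fixed $\mu>0$, robust accuracy $\mu$ already requires $\gamma=\Omega(\sqrt{\mu^3\log k})$ (Theorem~\ref{thm:weak}). When $k$ may be as large as $n$, the loss is at least $(\log n)^{1/2-o(1)}$, unless NP has randomized quasi-polynomial time algorithms (Theorem~\ref{thm:many}). In that regime the factor $O(\sqrt{\log n})$ is essentially optimal.

\smallskip\noindent\textbf{A Matching Algorithm.}
We achieve $\gamma=\sqrt{2\ln k+9}$ in polynomial time (Theorem~\ref{thm:alg}). The algorithm uses the semidefinite program (SDP) of~\cite{ADV}. That program may fail to certify the target classifier at this radius, but it succeeds once suitable constants are added to the scores. Taking $\eps=1/\ln k$ in the lower bound, the optimal loss is therefore
\[
\sqrt{2\ln k}+o(1).
\]
For $k=2$ our upper bound is a constant, which conflicts with a lower bound stated in~\cite{ADV}. Remark~\ref{rem:binary} locates the gap in that proof.

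\smallskip\noindent\textbf{Paper Outline.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:opt} collects two facts about quadratic optimization. These lead to the algorithm in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:hard}. Open problems are in Section~\ref{sec:future}, and the remaining proofs are in the appendix.

\section{Related Work}\label{sec:related}

The closest work is~\cite{ADV}. We take from it the model, the SDP, the use of the ellipsoid method, and the idea of pinning down a quadratic with nearby points of different labels. For two classes and $\gamma=1$, it also shows that robust error $0$ is hard to distinguish from any constant error below $1/4$. We know of no published lower bound on the loss that grows with $k$.

The works~\cite{BLPR,DNV} construct tasks on which robust learning is hard, in the statistical query model or under cryptographic assumptions. The work~\cite{DKM} treats proper robust learning of halfspaces with agnostic noise. Learning with a relaxed radius is studied, mainly for its sample complexity, in~\cite{APU,BHKYC}. Convex programs for training quadratic networks against $\ell_2$ perturbations appear in~\cite{KLP}, and a boosting framework for multiclass robustness in~\cite{AAK}. A computational gap between two classes and more is known for linear classifiers with random label noise~\cite{DMRT}. Our data have no noise.

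Maximizing a quadratic form with zero diagonal over the cube is the \emph{Quadratic Programming} problem. It has an $O(\log n)$ approximation by truncated Gaussian rounding, see~\cite{CW}. After~\cite{ABHKS}, it was shown to be quasi-NP-hard within $(\log n)^{1-o(1)}$~\cite{MZ}. Section~\ref{sec:opt} adapts known tools from this area. The hard forms there, a projection minus a multiple of the identity, go back to Davie and Reeds~\cite{Reeds} and were used for Unique Games hardness by Khot and O'Donnell~\cite{KO}. We obtain NP-hardness by the method of~\cite{GRSW,BRS}. Our elimination argument follows the theory of selective and membership comparable sets~\cite{Selman,Ogihara}.

\section{Model and Preliminaries}\label{sec:model}

A \emph{$k$-class quadratic classifier} is a tuple $f=(f_1,\dots,f_k)$ of polynomials of degree at most $2$ on $\R^n$. It is \emph{$\delta$-robust} at $(x,i)\in\R^n\times[k]$ if
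\[
f_i(x+z)>f_j(x+z)\qquad\text{for all } j\ne i \text{ and all } \norm z_\infty\le\delta .
\]
For a distribution $\mathcal D$ over examples, $err_{\delta,\mathcal D}(f)$ is the probability that this fails. The \emph{robust accuracy} is $1-err_{\delta,\mathcal D}(f)$. We assume that $\delta$ and the coordinates of all examples are rationals of at most $B$ bits. In particular $\mathcal D$ has finite support, so a fixed order for breaking ties can be simulated by adding tiny constants to the scores.

\begin{definition}[learning with loss $\gamma$]
An algorithm learns $k$-class quadratic classifiers with \emph{loss} $\gamma\ge1$ and \emph{error} $\eps$ if the following holds. It is given $\delta,\eta>0$ and samples from $\mathcal D$. Whenever some $k$-class quadratic classifier $f$ has $err_{\delta,\mathcal D}(f)=0$, it outputs with probability at least $1-\eta$ a $k$-class quadratic classifier $g$ with $err_{\delta/\gamma,\mathcal D}(g)\le\eps$. It is \emph{efficient} if it runs in time $\poly(n,B,1/\eta)$.
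\end{definition}

For $k=2$ this corresponds to $\gamma$-approximately robust learning in~\cite{ADV}. By scaling we take $\delta=1$. For a quadratic form $q(y)=y^TAy$ with $A$ symmetric, write
\[
\val(q)=\val(A)=\max_{\norm y_\infty\le1}q(y),\qquad
\sdp(A)=\max\{\ip{A,\Sigma}:\Sigma\succeq0,\ \Sigma_{aa}\le1\ \forall a\}.
\]
Both are nonnegative. Throughout, $G$ is a standard Gaussian and $u_+=\max(u,0)$.

\paragraph{A Note about Proper Learning.}
The learner must output $k$ quadratic scores, and the lower bounds need this. By Theorem~\ref{thm:alg} with $k=2$, one can learn a separate classifier for each of the $\binom k2$ pairs of classes and let them vote. The loss is then below $3.3$ for every $k$. Our results thus separate the argmax architecture from the one-versus-one architecture, on data that an argmax classifier fits perfectly.

\section{Quadratic Optimization with a Bounded Negative Side}\label{sec:opt}

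The ratio $\sdp(A)/\val(A)$ can grow with $n$, but only when $\val(-A)$ is much larger than $\val(A)$. We need a rounding lemma and a hardness result that capture this with sharp constants.

\begin{lemma}\label{lem:clip}
Let $k\ge2$, $\tau^2=2\ln k+5$ and $\nu=1/(8k\tau^2)$. For every $\Sigma\succeq0$ there is a random vector $Y$ of mean zero such that $|Y_a|\le\tau\sqrt{\Sigma_{aa}}$ and $\E[YY^T]=\Sigma+E$, where $E\succeq0$ and $E_{aa}\le\nu\Sigma_{aa}$. Consequently, for every symmetric $A$,
\begin{equation}\label{eq:twosided}
\sdp(-A)\le2\tau^2\big(\val(A)+\val(-A)\big).
\end{equation}
\end{lemma}

\begin{proof}
After deleting zero rows and rescaling, assume $\Sigma_{aa}=1$. Let $T^2=\tau^2-1$ and $p=\Pr[|G|\le T]$. Draw $(G_a)\sim N(0,\Sigma)$, let $\bar G_a$ be $G_a$ clipped to $[-T,T]$, and set $Y_a=\bar G_a/p$.

Integration by parts gives $\E[G_a\bar G_a]=p$. So $W_a=\bar G_a-pG_a$ is uncorrelated with $G_a$. It is then uncorrelated with every $G_b$, since $\E[G_b\mid G_a]$ is a multiple of $G_a$. Thus $E=\E[WW^T]/p^2$. If $\varphi$ is the Gaussian density, then
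\[
\E W_a^2\le\E(\bar G_a-G_a)^2\le2\varphi(T)\int_0^\infty u^2e^{-Tu}\,du=4\varphi(T)/T^3 .
\]
We have $\varphi(T)\le0.054/k$, $T\ge2.3$ and $\tau^2\le\min(1.2\,T^2,4k)$. Hence
\[
p^2\ge1-4\varphi(T)/T\ge1-0.1/k\ge\max(0.95,\,T^2/\tau^2).
\]
This gives $|Y_a|\le\tau$ and $E_{aa}\le0.216/(0.95\,kT^3)\le\nu$.

Apply this to an optimal $\Sigma$ for $A$ to get $\sdp(A)\le\tau^2\val(A)+\nu\,\sdp(-A)$. Adding the same inequality for $-A$ gives~\eqref{eq:twosided}.
\end{proof}

Call a quadratic form $q$ on $\R^N$ \emph{normalized} if it is nonzero, has rational coefficients, and satisfies $|q(y)|\le\norm y_2^2/N$ for all $y$. Given thresholds $c>s>0$, call it \emph{high} if $\val(q)\ge c$ and \emph{low} if $\val(q)\le s$. The next proposition is proved in Appendix~\ref{app:gap}.

\begin{proposition}\label{prop:gap}
Fix $T>1$ and rationals $c,s$ with $0<c/T^2<s<c\le\E(|G|-T)_+^2$. There is a polynomial time map from CNF formulas to normalized forms that sends satisfiable formulas to high forms and unsatisfiable formulas to low forms.
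\end{proposition}

\section{From Offsets to a Robust Learning Algorithm}\label{sec:alg}

\begin{theorem}\label{thm:alg}
For all $k\ge2$ and $\eps>0$, $k$-class quadratic classifiers can be learned with loss $\sqrt{2\ln k+9}$ and error $\eps$ in time $\poly(n,k,B,1/\eps,\log(1/\eta))$.
\end{theorem}

Let $A_i$ be the matrix of the quadratic part of $f_i$. Put $d(i,j)=\val(A_j-A_i)$ and $D_{ij}=d(i,j)+d(j,i)$. Robustness gives class $i$ a margin of $d(i,j)$ over class $j$. To absorb the error $E$ of Lemma~\ref{lem:clip}, we need a margin proportional to $D_{ij}$. One set of offsets provides such a margin, of order $D_{ij}/k$, to all pairs at once.

\begin{lemma}\label{lem:offset}
Let $\rho_0=(2\ln k+8)^{-1/2}$ and define $f^*_i=f_i+\phi_i$, where $\phi_i=\frac{\rho_0^2}{2k}\sum_{a\in[k]}d(a,i)$. Suppose $f$ is $1$-robust at $(x,i)$ and $j\ne i$. Then for all $m\in\R^n$ and $\Sigma\succeq0$ with $m_a^2+\Sigma_{aa}\le\rho_0^2$ for every $a$,
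\[
(f^*_j-f^*_i)(x+m)+\ip{A_j-A_i,\Sigma}<-\rho_0^2D_{ij}/(4k).
\]
\end{lemma}

\begin{proof}
For every $a$ we have $d(a,j)-d(a,i)\le d(i,j)$. For $a=j$ the left side equals $d(i,j)-D_{ij}$. Hence
\begin{equation}\label{eq:phi}
\phi_j-\phi_i\le\tfrac12\rho_0^2\big(d(i,j)-D_{ij}/k\big).
\end{equation}
Let $A=A_j-A_i$ and $h(z)=(f_j-f_i)(x+z)$, which is negative on $[-1,1]^n$. Let $v$ attain $\val(A)$. Averaging $h$ over the two points $m\pm v/2$ gives $h(m)<-d(i,j)/4$.

Next take $Y$ from Lemma~\ref{lem:clip} and put $\lambda^2=1+2/\tau^2$. By Cauchy--Schwarz, $|m_a+\lambda Y_a|\le\rho_0\sqrt{1+\lambda^2\tau^2}=1$. Therefore
\[
0>\E\,h(m+\lambda Y)=h(m)+\lambda^2\ip{A,\Sigma}+\lambda^2\ip{A,E}.
\]
By~\eqref{eq:twosided}, $-\ip{A,E}\le\nu\rho_0^2\,\sdp(-A)\le\rho_0^2D_{ij}/(4k)$. Also $1-\lambda^{-2}=2/(\tau^2+2)\ge2\rho_0^2$. So
\[
h(m)+\ip{A,\Sigma}<(1-\lambda^{-2})h(m)+\frac{\rho_0^2D_{ij}}{4k}\le-\frac{\rho_0^2\,d(i,j)}2+\frac{\rho_0^2D_{ij}}{4k}.
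\]
Adding~\eqref{eq:phi} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Choose a rational $\rho\ge(2\ln k+9)^{-1/2}$ and a rational $\kappa\ge1/\poly(n,k)$ with $\rho+\kappa\le\rho_0$ and $\kappa\le\rho_0^2/(8kn^2)$. Let
\[
\mathcal K=\{(m,X):X\succeq mm^T,\ X_{aa}\le\rho^2\ \forall a\}.
\]
Let $\mathcal K'$ consist of the pairs that are within $\kappa$ of $\mathcal K$ in every entry and whose entries are multiples of $\kappa/2$. For $h(z)=h_0+b^Tz+z^TAz$ write $h[m,X]=h_0+b^Tm+\ip{A,X}$.

Given $h$, we can find in polynomial time a point $\omega\in\mathcal K'$ with $h[\omega]\ge\max_{\mathcal K}h[\cdot]$. To see this, let $L$ be the $\ell_1$ norm of $(b,A)$; the case $L=0$ is trivial. Weak optimization~\cite{GLS} finds a point within $\kappa/4$ of $\mathcal K$ whose value is at least the maximum minus $\kappa L/4$. Round its entries to multiples of $\kappa/2$, and then move each by $\kappa/2$ in the direction that increases $h$. If $h[\omega]<0$, then $h$ is negative on $[-\rho,\rho]^n$.

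\begin{figure}[ht]
\centering
\fbox{\parbox{0.95\textwidth}{
\begin{enumerate}
\item Run the ellipsoid method on the coefficients of $g$, starting from the unit ball. Let $R$ bound its number of iterations.
\item For the current $g$, draw $\lceil\eps^{-1}\ln(R/\eta)\rceil$ fresh examples. For each example $(x,i)$ and each $j\ne i$, compute $\omega\in\mathcal K'$ for $h(z)=(g_j-g_i)(x+z)$.
\item If $h[\omega]<0$ in every case, output $g$. Otherwise cut with a violated inequality $h[\omega]<0$, which is linear in $g$, and return to step 2.
\end{enumerate}}}
\caption{The learning algorithm.}\label{fig:alg}
\end{figure}

We claim that $f^*$ satisfies every inequality that the algorithm in Figure~\ref{fig:alg} can use. Let $(m,X)\in\mathcal K'$ be within $\kappa$ of $(m',X')\in\mathcal K$, and put $\Sigma=X'-m'm'^T$. Then $m_a^2+\Sigma_{aa}\le(\rho+\kappa)^2\le\rho_0^2$. The entries of $X-mm^T-\Sigma$ have magnitude at most $2\kappa$, and those of $A_j-A_i$ at most $D_{ij}$. So for $g=f^*$, the value $h[m,X]$ exceeds the left side in Lemma~\ref{lem:offset} by at most $2\kappa n^2D_{ij}\le\rho_0^2D_{ij}/(4k)$. Hence it is negative.

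These inequalities form a feasible system of strict homogeneous linear inequalities, each of polynomial bit length. Its solutions in the unit ball have volume at least $2^{-\poly(n,k,B)}$, so we can take $R=\poly(n,k,B)$~\cite{GLS}. A candidate with $err_{\rho,\mathcal D}(g)>\eps$ passes step 3 with probability at most $\eta/R$. A union bound finishes the proof.
\end{proof}

\begin{remark}\label{rem:binary}
Theorems 6.1 and 6.3 of~\cite{ADV} (arXiv numbering) assert, already for two classes, a loss of order the square root of the hardness factor of Quadratic Programming. The proof has a gap in Claim 6.6. Robustness of $x^TAx-z$ at the positive example $(\mathbf 0,-2\delta)$ requires a bound on $\val(-A)$, while the YES case bounds only $\val(A)$. Theorem~\ref{thm:alg} shows that the loss for two classes is bounded. Theorem~\ref{thm:many} recovers the intended conclusion when there are many classes.
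\end{remark}

\section{Computational Intractability of Multiclass Robust Learning}\label{sec:hard}

\begin{theorem}[Hardness]\label{thm:hard}
There are absolute constants $C$ and $k_0$ such that the following holds. Let $k\ge k_0$, $\eps\in(0,\frac12)$ and
\[
1\le\gamma^2\le2(1-2\eps)\ln k-C\ln\ln k .
\]
Unless $NP=RP$, no efficient algorithm learns $k$-class quadratic classifiers with loss $\gamma$ and error $\eps$.
\end{theorem}

It would not be enough to show that realizability is hard to decide. A learner may output anything on data that are not realizable, and we cannot test whether its output is robust. Instead we make the learner choose among many candidates, only one of which is robust. A \emph{$t$-selector} is an algorithm that receives normalized forms $q_1,\dots,q_t$ and returns an index. If exactly one form is low and the others are high, it must return the index of a high form with probability at least $1-\eta$.

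\begin{lemma}\label{lem:select}
Suppose we have a $t$-selector, and a map sending satisfiable formulas to high forms and unsatisfiable formulas to low forms. Then satisfiability of a formula $\Phi$ can be decided with one-sided error using $\poly(t,|\Phi|)$ time and calls to the two, with $\eta=1/\poly(t,|\Phi|)$. The map is called only on formulas of size $\poly(|\Phi|)$.
\end{lemma}

\begin{proof}
By the Valiant--Vazirani theorem~\cite{VV}, it suffices to find the satisfying assignment of a formula $\Phi$ that has exactly one. Keep a list of distinct prefixes of equal length, starting from the empty prefix. If the list has fewer than $t$ entries, extend each in both ways. Otherwise take $t$ entries $\pi_1,\dots,\pi_t$. Let $q_b$ be the form for ``$\Phi$ holds and the assignment does not begin with $\pi_b$'', and delete the entry that the selector returns.

If the correct prefix is among the $t$ entries, its form is the only low one. So it survives each call with probability at least $1-\eta$. After $O(t|\Phi|)$ calls the entries are full assignments, and we test them.
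\end{proof}

We now turn a learner into a selector. Let $k$ be large, $t\ge k^3$, and $0<s<c\le 1$. Let $q_b$ be a normalized form on $\R^{N_b}$ for each $b\in[t]$. Put
\[
r=\lfloor k^{1/4}\rfloor,\qquad \sigma=s+2/k,\qquad \beta=\gamma^2\sigma/c,
\]
and assume $\beta\le1$. Let $\Lambda$ be the bit length of $(q_1,\dots,q_t,c,s)$. The reduction uses a perfect square $M=2^{\poly(\Lambda)}$, which is chosen last and sufficiently large. The notation $O^*(\cdot)$ hides factors $2^{\poly(\Lambda)}$ that depend neither on $M$ nor on the learner's output.

\paragraph{A Cycle of Quadratic Forms.}
Arrange the labels $[k]$ in a cycle, and let $\ell(i,j)\in\{0,\dots,k-1\}$ be $j-i$ modulo $k$. Let $k'\in[k,2k)$ be a power of two, and let $\chi_1,\dots,\chi_k\in\{\pm1\}^{k'}$ be distinct rows of a Hadamard matrix. For each $b$ introduce variables $x^b=(x^b_1,\dots,x^b_{k'})$ with $x^b_u\in\R^{N_b}$, and define
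\[
\hat x^b_a=\frac1{k'}\sum_{u=1}^{k'}\chi_a(u)\,x^b_u,\qquad
Q^b_i=\sum_{a=1}^iq_b(\hat x^b_a)-\frac ik\sum_{a=1}^kq_b(\hat x^b_a).
\]
The entries of the vectors $\hat x^b_a$ are independent linear functions. So the forms $q_b(\hat x_a^b)$ are linearly independent, and $Q^b_1,\dots,Q^b_k$ are affinely independent.

\begin{claim}\label{cl:cycle}
We have $|Q^b_i|\le\norm{x^b}_2^2/(k'N_b)$. Moreover, let $i\ne j$ and $\ell=\ell(i,j)$. If $q_b$ is low, then $\val(Q^b_j-Q^b_i)\le\ell\,(s+1/k)$. If $q_b$ is high, then $\val(Q^b_j-Q^b_i)\ge c\,(1-\ell/k)$.
\end{claim}

\begin{proof}
Drop the index $b$. Bessel's inequality gives $\sum_a|q(\hat x_a)|\le\norm x_2^2/(k'N)$, which proves the first assertion. With indices taken modulo $k$,
\[
Q_j-Q_i=\sum_{a=i+1}^{i+\ell}q(\hat x_a)-\frac\ell k\sum_{a=1}^kq(\hat x_a).
\]
On the unit cube, $\norm{\hat x_a}_\infty\le1$ and the last sum has magnitude at most $1$. This proves the low case. In the high case let $y$ attain $\val(q)$ and take $x_u=\chi_j(u)y$. Then $\hat x_j=y$, and every other $\hat x_a$ is zero.
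\end{proof}

\paragraph{The Examples.}
Add variables $p^b_i$ for $b\in[t]$ and $i\in[k]$. The $b$th candidate classifier has scores
\[
F^b_i(x,p)=p^b_i+Q^b_i(x^b).
\]
A point $(x,p)$ is presented to the learner as $(x,3kp)$. Thus a perturbation of norm $1$ moves each entry of $x$ by at most $1$ and each entry of $p$ by at most $1/(3k)$. We write all polynomials in the variables $(x,p)$.

Let $\Delta_M(x,p)=(Mx,M^2p)$, so that $F^b_i\circ\Delta_M=M^2F^b_i$. Let $e_i$ be the vector with $1$ in the coordinates $p^1_i,\dots,p^t_i$ and $0$ elsewhere. For $S\subseteq[k]$ of size $r$, let $\xi\in\R^{n'}$ list a vector $x$, numbers $\theta^b$, and numbers $\theta^b_a$ for $a\notin S$. Let $v_S(\xi)$ be the unique point $(x,p)$ at which, for all $b$,
\[
F^b_a=\theta^b\quad(a\in S),\qquad F^b_a=\theta^b-\theta^b_a\quad(a\notin S).
\]
The map $v_S$ is polynomial of degree $2$. Figure~\ref{fig:red} defines the distribution $\mathcal D$.

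\begin{figure}[ht]
\centering
\fbox{\parbox{0.95\textwidth}{
\begin{enumerate}
\item Draw uniformly a set $S\subseteq[k]$ of size $r$, a vector $\xi\in\{0,\frac1M,\dots,\frac{M-1}M\}^{n'}$, and a label $i\in S$.
\item The \emph{near example} $u(i)$ has $x=0$ and $p^b_j=-\sigma\,\ell(i,j)$ for all $b$ and $j$.
\item The \emph{far example} is $w(S,\xi,i)=\Delta_M\big(v_S(\xi)+M^{-1/2}e_i\big)$.
\item Output one of these two points, each with probability $1/2$, with label $i$.
\end{enumerate}}}
\caption{The distribution built from $q_1,\dots,q_t$.}\label{fig:red}
\end{figure}

\begin{claim}[Completeness]\label{cl:complete}
If $q_b$ is low, then $err_{1,\mathcal D}(F^b)=0$.
\end{claim}

\begin{proof}
Let $j\ne i$ and $\ell=\ell(i,j)$. By Claim~\ref{cl:cycle}, at any perturbation of $u(i)$ we have $F^b_i-F^b_j\ge\sigma\ell-\ell(s+1/k)-2/(3k)>0$. At a far example with label $i$ we have $F^b_i-F^b_j\ge M^{3/2}$ and $\norm x_\infty\le M$. By the first part of Claim~\ref{cl:cycle}, a perturbation changes each score by at most $2M+2$.
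\end{proof}

\paragraph{Soundness.}
Let $g$ be any $k$-class quadratic classifier. We read off the weight it puts on each candidate as follows. For each $b$ and each pair $\{i,j\}$ of distinct labels, fix a monomial that occurs in $Q^b_i-Q^b_j$. Let $\alpha^{ij}_b$ be its coefficient in $g_i-g_j$ divided by its coefficient in $Q^b_i-Q^b_j$. This defines $\alpha^{ij}=\alpha^{ji}\in\R^t$. Call $b$ \emph{heavy} if $|\alpha^{ij}_b|>\norm{\alpha^{ij}}_1/k$ for some pair. Fewer than $k^3$ indices are heavy.

For a polynomial $h$, let $\norm h_*$ be the largest magnitude of a coefficient, ignoring the constant term and the terms that consist of a single $x$ variable. Write $\alpha\cdot F_i=\sum_b\alpha_bF^b_i$. Call the pair $\{i,j\}$ \emph{$\zeta$-rigid} if $\alpha^{ij}\ne0$ and
\[
\norm{g_i-g_j-\alpha^{ij}\cdot(F_i-F_j)}_*\le\zeta\,\norm{\alpha^{ij}}_1 .
\]
The analysis rests on two lemmas. The far examples force rigidity, and rigidity prevents robustness at most near examples.

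\begin{lemma}\label{lem:far}
For every $g$, the following holds with probability at least $1-r^3/k$ over $(S,\xi)$. If $i,j\in S$ are distinct and $g$ classifies $w(S,\xi,i)$ and $w(S,\xi,j)$ correctly, then $\{i,j\}$ is $M^{-1/3}$-rigid.
\end{lemma}

\begin{lemma}\label{lem:near}
Suppose all forms other than $q_{b^*}$ are high, and $b^*$ is not heavy for $g$. The following holds with probability at least $1-r^2e^{-2r^{1/3}}$ over $S$. If all pairs in $J\subseteq S$ are $M^{-1/4}$-rigid, and $g$ is $(1/\gamma)$-robust at $(u(i),i)$ for all $i\in J$, then $|J|\le\beta r+r^{2/3}+3$.
\end{lemma}

We first deduce the theorem and then prove Lemma~\ref{lem:near}. Lemma~\ref{lem:far} is proved in Appendix~\ref{app:far}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose $q_{b^*}$ is low, the other forms are high, and $b^*$ is not heavy for $g$. Given $(S,\xi)$, let $J$ be the set of $i\in S$ for which $g$ is $(1/\gamma)$-robust at both the near and the far example. The two lemmas give $\E|J|/r\le\beta+O(k^{-1/12})$. Two events have total probability at most $1$ plus that of their intersection. Hence
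\begin{equation}\label{eq:acc}
1-err_{1/\gamma,\mathcal D}(g)\le\frac{1+\E|J|/r}2\le\frac{1+\beta}2+O(k^{-1/12}).
\end{equation}

Now set $T^2=2\ln k-8\ln\ln k$ and $c=\lceil\ln^2k\rceil/k$, and take a rational $s\in(c/T^2,\,c/T^2+1/k]$. We have
\[
\E(|G|-T)_+^2\ge T^{-2}\Pr[|G|\ge T+1/T]=\Omega\big(T^{-3}e^{-T^2/2}\big)=\Omega\big((\ln k)^{5/2}/k\big).
\]
So Proposition~\ref{prop:gap} applies for large $k$. If $C$ is large enough, then
\begin{equation}\label{eq:beta}
\beta\le\gamma^2\Big(\frac1{T^2}+\frac3{\ln^2k}\Big)=\frac{\gamma^2}{2\ln k}\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)
\end{equation}
is at most $1-2\eps-\frac{\ln\ln k}{\ln k}$. The right side of~\eqref{eq:acc} is then below $1-\eps$. Thus $b^*$ is heavy for every $g$ with error at most $\eps$.

Take $t=k^3$. The selector runs the learner on $\mathcal D$, stopping it at its time bound, and returns an index that is not heavy for the output. If there is no output, it returns any index. The distribution can be sampled in time $\poly(\Lambda)$, and it is realizable by Claim~\ref{cl:complete}. So with probability $1-\eta$ the index returned is not $b^*$. Lemma~\ref{lem:select} and Proposition~\ref{prop:gap} now give $NP=RP$.
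\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
For $i\ne j$ with $\alpha^{ij}\ne0$, let $C_{ij}$ be the set of labels $a$ such that $g$ is $(1/\gamma)$-robust at $(u(a),a)$ and
\[
\norm{g_i-g_a-\alpha^{ij}\cdot(F_i-F_a)}_*\le M^{-1/5}\norm{\alpha^{ij}}_1 .
\]

\emph{Step 1: $|C_{ij}|\le\beta k+4$.} Write $\alpha=\alpha^{ij}$ and scale $g$ so that $\norm\alpha_1=1$. Put $P=\sum_{b\ne b^*}(\alpha_b)_+\le1$. Since $b^*$ is not heavy, $\sum_b\alpha_b\le2P-1+2/k$.

Let $a\ne a'$ lie in $C_{ij}$ and put $\ell=\ell(a,a')$. Then $\norm{g_a-g_{a'}-\alpha\cdot(F_a-F_{a'})}_*\le2M^{-1/5}$. Define a perturbation $z$ of $x$ as follows. If $b\ne b^*$ and $\alpha_b>0$, let $z^b$ be $1/\gamma$ times a maximizer of $Q^b_{a'}-Q^b_a$ on the unit cube. Otherwise let $z^b=0$. The polynomial $g_a-g_{a'}$ is positive at both points $u(a)\pm(z,0)$. Averaging over the two cancels the terms that consist of a single $x$ variable. Claim~\ref{cl:cycle} then gives
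\[
0<g_a(0)-g_{a'}(0)+\sigma\ell\sum_b\alpha_b-\frac{c}{\gamma^2}\Big(1-\frac\ell k\Big)P+O^*(M^{-1/5}).
\]
Suppose $R=|C_{ij}|\ge2$. Sum this over the $R$ pairs $(a,a')$ in which $a'$ is the next element of $C_{ij}$ after $a$ on the cycle. The constants $g_a(0)$ cancel and the lengths $\ell$ add up to $k$. For large $M$ the error terms total at most $\sigma$. Hence
\[
\frac c{\gamma^2}(R-1)P<\sigma k\Big(2P-1+\frac3k\Big)\le\sigma(k+3)P .
\]
This forces $P>0$ and $R<1+\beta(k+3)\le\beta k+4$.

\emph{Step 2: if $J$ is as in the lemma and $i,j\in J$ are distinct, then $J\subseteq C_{ij}$.} Clearly $i,j\in C_{ij}$. Let $a$ be a third element of $J$, and let $L$ be the largest $\ell_1$ norm among $\alpha^{ij},\alpha^{ja},\alpha^{ia}$. Compare the coefficients of $p^b_i$, $p^b_j$ and $p^b_a$ in the identity $(g_i-g_j)+(g_j-g_a)+(g_a-g_i)=0$. By rigidity, any two of the three vectors differ by at most $3tM^{-1/4}L$ in $\ell_1$ norm. So $L\le2\norm{\alpha^{ij}}_1$. Replacing $\alpha^{ia}$ by $\alpha^{ij}$ in the rigidity condition for $\{i,a\}$ leaves an error $O^*(M^{-1/4})\norm{\alpha^{ij}}_1$. Thus $a\in C_{ij}$.

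\emph{Step 3.} Condition on $i,j\in S$. The other $r-2$ elements of $S$ are a uniform sample without replacement. By Step 1, the expected number of them in $C_{ij}$ is at most $\beta r+1$. By Hoeffding's inequality, $|C_{ij}\cap S|>\beta r+r^{2/3}+3$ has probability at most $e^{-2r^{1/3}}$. So the expected number of ordered pairs in $S$ with this property is at most $r^2e^{-2r^{1/3}}$. If there is no such pair, Step 2 gives the conclusion.
\end{proof}

\paragraph{A Lower Bound for Any Constant Accuracy.}
On the distribution above, a learner can reach accuracy $1/2$ by ignoring the near examples. Appendix~\ref{app:weak} removes this option by nesting several copies of the construction.

\begin{theorem}[Hardness of weak learning]\label{thm:weak}
Let $\mu\in(0,1)$ and let $k$ be sufficiently large in terms of $\mu$. Unless $NP=RP$, no efficient algorithm learns $k$-class quadratic classifiers with loss $\sqrt{(\mu^3\ln k)/20}$ and error $1-\mu$.
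\end{theorem}

\paragraph{A Lower Bound in Terms of the Dimension.}
The reduction takes time polynomial in $k$, so $k$ may grow with the input.

\begin{theorem}\label{thm:many}
Let $\theta\in(0,\frac12)$. Suppose one efficient algorithm learns $k$-class quadratic classifiers for all $k\le n$, with loss $(\log n)^{1/2-\theta}$ and error $1/4$. Then NP has randomized quasi-polynomial time algorithms.
\end{theorem}

\begin{proof}
The reduction of Minzer and Zheng~\cite[Theorem 1.4]{MZ} maps a formula, in quasi-polynomial time, to a number $s_0>0$ and a symmetric $N\times N$ matrix $A$ with zero diagonal. For some $\Gamma=(\log N)^{1-o(1)}$, satisfiable formulas give $\val(A)\ge\Gamma s_0$ and unsatisfiable ones give $\val(A)\le s_0$. By padding, we use the same $N$ and $\Gamma$ for all formulas that arise in Lemma~\ref{lem:select}. Their sizes do not depend on $t$.

Put $s=N^{-2}$ and $c=\Gamma N^{-2}$. If some $|A_{ab}|>s_0$, then $\val(A)>s_0$, and we output the high form $\norm y_2^2/N$. If $A=0$, we output the low form $-\norm y_2^2/N$. Otherwise $y^TAy/(N^2s_0)$ is normalized, and we output it. Take $k=N^2$ and $t=k^3$. Then $k\le n=\poly(N)$ and $\beta=3\gamma^2/\Gamma=o(1)$. By~\eqref{eq:acc} the learner yields a selector as before, and Lemma~\ref{lem:select} applies.
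\end{proof}

\section{Future Directions}\label{sec:future}

Our bounds on $\gamma^2$ differ by $O(\ln\ln k)$, and the second order term remains open. For fixed robust accuracy $\mu$ the optimal loss is $\Theta(\sqrt{\log k})$, but we do not know how the constant depends on $\mu$. The lower bounds need $k$ to be large, and they say nothing about a specific small value such as $k=10$. Finally, the loss is bounded if $\binom k2$ quadratics may be used. It would be interesting to know how few quadratics suffice for a bounded loss.

\appendix
\section{Deferred Proofs for the Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

A Smooth Label Cover instance consists of a regular graph on a vertex set $V$ and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $V\to[R]$ satisfies the edge $e=(v,w)$ if the labels of $v$ and $w$ have the same image under $\pi_{ev}$ and $\pi_{ew}$.

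\begin{theorem}[{\cite{GRSW}, as stated in \cite[Theorem 2.1]{BRS}}]\label{thm:slc}
For all $\zeta,\zeta'>0$ there are $R,R'$ and $d$, with $d$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three properties:
\begin{enumerate}
\item every preimage $\pi_{ev}^{-1}(j)$ has size at most $d$;
\item for every $v$ and $i\ne i'$, at most a $\zeta'$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;
\item a set containing a constant fraction $\kappa$ of the vertices spans at least a $\kappa^2/2$ fraction of the edges.
\end{enumerate}
\end{theorem}

Fix a small $\kappa>0$. Take $\zeta=\kappa^6/1024$, and then $\zeta'$ with $\zeta'(64d^2/\kappa^2)^2\le\kappa^2/4$. Identify $\R^N$ with $L_2(V\times\{\pm1\}^R)$ under the uniform probability measure. Let $H$ be the subspace of functions $(v,\omega)\mapsto\ip{a_v,\omega}$, where the vectors $a_v\in\R^R$ satisfy
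\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}a_w(i)\qquad\text{for all } e=(v,w)\text{ and } j\in[R'].
\end{equation}
Let $\Pi$ be the orthogonal projection onto $H$, let $\lambda=1-c\in(0,1)$, and output
\[
q(y)=\norm{\Pi y}_{L_2}^2-\lambda\norm y_{L_2}^2 .
\]
This form is normalized and can be computed in polynomial time.

\medskip\noindent\textbf{YES Case.} A satisfying labeling $(i_v)$ gives the $\pm1$ valued function $y(v,\omega)=\omega_{i_v}$. It lies in $H$, so $q(y)=c$.

\medskip\noindent\textbf{NO Case.} Since $\norm{\Pi y}^2=\max_{h\in H}\big(2\ip{h,y}-\norm h^2\big)$, we have $\val(q)\le\sup_{h\in H}\E\,\psi(h)$, where
\[
\psi(u)=\max_{|y|\le1}\big(2uy-\lambda y^2\big)-u^2=\frac{cu^2-(|u|-\lambda)_+^2}{\lambda}.
\]
Note that $\psi(u)\le2|u|-u^2\le1$, and that $\psi(u)+u^2$ is $2$-Lipschitz. For $\varrho>0$,
\[
\E\,\psi(\varrho G)=\frac{\varrho^2}\lambda\Big(c-\E(|G|-\lambda/\varrho)_+^2\Big).
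\]
This is at most $0$ if $\lambda/\varrho\le T$, and at most $\varrho^2c/\lambda\le c/T^2$ otherwise.

Fix $h\in H$ with vectors $(a_v)$, and let $V_0=\{v:\norm{a_v}_2\le2,\ \norm{a_v}_\infty\ge\kappa\}$. If $\norm{a_v}_2>2$, then $\E_\omega\psi(\ip{a_v,\omega})\le2\norm{a_v}_2-\norm{a_v}_2^2\le0$. By the $L_1$ Berry--Esseen theorem~\cite{Gold}, the expectations of a $1$-Lipschitz function at $\ip{a,\omega}$ and at $\norm a_2G$ differ by $O(\norm a_\infty)$. The two variables have the same second moment. So $\E_\omega\psi(\ip{a_v,\omega})\le c/T^2+O(\kappa)$ if $\norm{a_v}_\infty<\kappa$. It remains to show $|V_0|<\kappa|V|$, since then $\val(q)\le c/T^2+O(\kappa)\le s$ for small $\kappa$.

We decode as in~\cite{BRS}. Suppose $|V_0|\ge\kappa|V|$. For $v\in V_0$, call $i$ \emph{visible} if $|a_v(i)|\ge\kappa/(4d)$. There are at most $64d^2/\kappa^2$ visible labels. By properties 2 and 3, at least a $\kappa^2/4$ fraction of the edges lie inside $V_0$ and have both maps injective on the visible labels.

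Take such an edge $e=(v,w)$, a label $i$ with $|a_v(i)|\ge\kappa$, and $j=\pi_{ev}(i)$. On each side of~\eqref{eq:fold} at most one label is visible, and the others contribute at most $\kappa/4$ in magnitude. So some $i'\in\pi_{ew}^{-1}(j)$ has $|a_w(i')|\ge\kappa/2$. Give each $v\in V_0$ a random label among the at most $16/\kappa^2$ labels with $|a_v(i)|\ge\kappa/2$. In expectation this satisfies at least a $(\kappa^2/4)(\kappa^2/16)^2=\zeta$ fraction of the edges, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:far}}\label{app:far}

Below, $P$ is a polynomial of degree at most $4$ in $\poly(\Lambda)$ variables, and $\norm P_2$ is its $L_2$ norm when the variables are uniform in $[0,1]$. Distances between polynomials refer to their coefficient vectors.

\begin{fact}\label{fact:linear}
Let $\mathcal L$ be a linear map between spaces of such polynomials, given by a rational matrix of bit length $\poly(\Lambda)$. Then every $h$ is within $O^*(\norm{\mathcal Lh}_2)$ of $\ker\mathcal L$.
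\end{fact}

\begin{proof}
The form $h\mapsto\norm{\mathcal Lh}_2^2$ has a rational positive semidefinite matrix of bit length $\poly(\Lambda)$. The nonzero eigenvalues of such a matrix are at least $2^{-\poly(\Lambda)}$.
\end{proof}

\begin{fact}\label{fact:anti}
If the entries of $\xi$ are independent and uniform in $\{0,\frac1M,\dots,\frac{M-1}M\}$, then $\norm P_2\le O^*(1)\,|P(\xi)|$ with probability at least $1-1/(tk^4)$.
\end{fact}

\begin{proof}
Assume $P\ne0$. For $\xi'$ uniform in the solid cube, the Carbery--Wright inequality~\cite{CarW} states that $\Pr[|P(\xi')|\le\kappa\norm P_2]=O(\kappa^{1/4})$. Choose $\kappa=1/\poly(\Lambda)$ to make this at most $1/(tk^4)$. By Fact~\ref{fact:linear} for the identity map, the coefficients of $P$ are $O^*(\norm P_2)$. So rounding $\xi'$ down to the grid changes $P$ by $O^*(\norm P_2/M)\le\kappa\norm P_2/2$.
\end{proof}

Let $U_S$ be the span of the polynomials $F^b_a-F^b_{a'}$ with $a,a'\in S$ and $b\in[t]$.

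\begin{claim}\label{cl:kernel}
A polynomial $h$ of degree at most $2$ has $h\circ v_S\equiv0$ if and only if $h\in U_S$. Moreover, $U_S$ contains no nonzero affine function.
\end{claim}

\begin{proof}
Elements of $U_S$ clearly vanish on the image of $v_S$. For the converse fix $a_0\in S$. For $\iota=(a,b)$ with $a\in S\setminus\{a_0\}$, put $d_\iota=p^b_a-p^b_{a_0}$ and $R_\iota=Q^b_a-Q^b_{a_0}$. Use the $d_\iota$ as coordinates in place of these $p^b_a$, and call the remaining coordinates $y$. The image of $v_S$ is the set where $d_\iota=-R_\iota(x)$ for all $\iota$, with $y$ arbitrary. Write
\[
h=h_0(y)+\sum_\iota d_\iota\big(\alpha_\iota+L_\iota(y)\big)+W(d),
\]
with linear forms $L_\iota$ and a quadratic form $W$. Substituting and separating degrees gives
\[
W(R)=0,\qquad \sum_\iota L_\iota R_\iota=0,\qquad h_0=\sum_\iota\alpha_\iota R_\iota .
\]
The $R_\iota$ are linearly independent combinations of the forms $q_b(\hat x^b_a)$. After a linear change of variables, these forms depend on disjoint groups of variables. They are therefore algebraically independent, so $W=0$. In a linear form times $q_b(\hat x^b_a)$, every monomial has at least two of its three factors in the group $(a,b)$. Such products cannot cancel across groups, so every $L_\iota=0$. Hence $h=\sum_\iota\alpha_\iota(d_\iota+R_\iota)\in U_S$. The last assertion follows from the linear independence of the $R_\iota$.
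\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Fix $i\ne j$. Call a set $S\ni i,j$ \emph{tied} if $g$ classifies both $w(S,\xi,i)$ and $w(S,\xi,j)$ correctly with probability more than $1/(tk^4)$ over $\xi$. Suppose that every label $a\notin\{i,j\}$ is omitted by some tied set. We show that $\{i,j\}$ is then $M^{-1/3}$-rigid.

Let $h=(g_i-g_j)\circ\Delta_M$. It is nonzero because a tied set exists. Scale $g$ so that the largest coefficient of $h$ has magnitude $1$. If $S$ is tied, then for some $\xi$ both examples are classified correctly and the conclusion of Fact~\ref{fact:anti} holds for $P=h\circ v_S$. The polynomial $h$ takes both signs within $\ell_\infty$ distance $M^{-1/2}$ of $v_S(\xi)$, a point with bounded coordinates. So $|P(\xi)|=O^*(M^{-1/2})$, and hence $\norm P_2=O^*(M^{-1/2})$. By Fact~\ref{fact:linear} and Claim~\ref{cl:kernel}, $h$ is within $O^*(M^{-1/2})$ of $U_S$.

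Elements of $U_S$ do not involve $p^b_a$ for $a\notin S$. So for every $a\notin\{i,j\}$, the coefficient of $p^b_a$ in $h$ is $O^*(M^{-1/2})$. Now fix one tied $S$, and write the nearby element of $U_S$ as $\sum_b\sum_{a\in S\setminus\{j\}}\alpha_{a,b}(F^b_a-F^b_j)$. Here $\alpha_{a,b}$ is the coefficient of $p^b_a$, so the terms with $a\ne i$ are $O^*(M^{-1/2})$. Thus $h$ is within $O^*(M^{-1/2})$ of $\tilde\alpha\cdot(F_i-F_j)$ for some $\tilde\alpha\in\R^t$.

Looking at the monomials that define $\alpha^{ij}$, we may take $\tilde\alpha=M^2\alpha^{ij}$. Since $h$ has a coefficient of magnitude $1$, we have $1=O^*(\norm{\tilde\alpha}_1)$. Undoing $\Delta_M$ divides every coefficient counted by $\norm\cdot_*$ by at least $M^2$. Therefore
\[
\norm{g_i-g_j-\alpha^{ij}\cdot(F_i-F_j)}_*=O^*(M^{-5/2})=O^*(M^{-1/2})\norm{\alpha^{ij}}_1\le M^{-1/3}\norm{\alpha^{ij}}_1 .
\]

Consequently, if $\{i,j\}$ is not $M^{-1/3}$-rigid, then some third label lies in every tied set. Given $i,j\in S$, that label is in $S$ with probability at most $r/k$. So the expected number of non-rigid pairs in $S$ with both examples classified correctly is at most $\binom r2\big(r/k+1/(tk^4)\big)\le r^3/k$.
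\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

In this proof $K$ denotes the number of classes. Put $m=\lceil2/\mu\rceil$, $k=\lfloor K^{1/m}\rfloor$, $t=mk^{m+2}$ and $\gamma^2=(\mu/m)\ln k$. For large $K$ we have $\gamma^2\ge(\mu^3\ln K)/20$, so it suffices to rule out loss $\gamma$. Take $c$ and $s$ as in the proof of Theorem~\ref{thm:hard}. By~\eqref{eq:beta}, $\beta\le\mu/(2m)+o(1)$.

\paragraph{The distribution.}
Use $m$ copies of the variables $(x,p)$, called \emph{levels}, and identify $k^m$ of the labels with $[k]^m$. For each level $l$, draw $(S_l,\xi_l,i_l)$ independently as in Figure~\ref{fig:red}. For $e\in\{0,\dots,m\}$, the example of \emph{type} $e$ has label $(i_1,\dots,i_m)$. It equals $w(S_l,\xi_l,i_l)$ on the levels $l\le e$ and $u(i_l)$ on the levels $l>e$. Output the example of a uniformly random type.

Suppose $q_{b^*}$ is low and the other forms are high. Give the label $(i_1,\dots,i_m)$ the score $\sum_lF^{b^*}_{i_l}$, with the $l$th term evaluated on level $l$. Give unused labels a very negative constant score. By Claim~\ref{cl:complete}, this classifier has $1$-robust error zero.

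\paragraph{The selector.}
Let $g$ be the learner's output. Fix a level, the label entries on the other levels, and values $y$ for the variables of the other levels. This leaves a $k$-class quadratic classifier $g^y$. Its coefficients of degree $2$, and hence its vectors $\alpha^{ij}$, do not depend on $y$. So fewer than $mk^{m-1}\cdot k^3=t$ indices are heavy for some such restriction. The selector returns an index that is heavy for none. By Lemma~\ref{lem:select}, it suffices to show that $g$ has robust accuracy below $\mu$ whenever $b^*$ is heavy for none.

\paragraph{Soundness.}
Let $\mathcal G_e$ be the event that $g$ is $(1/\gamma)$-robust at the example of type $e$. We claim that for $e<e'$,
\begin{equation}\label{eq:pair}
\Pr[\mathcal G_e\cap\mathcal G_{e'}]\le\beta+O(k^{-1/12}).
\end{equation}
Given this, Bonferroni's inequality bounds the robust accuracy by
\[
\frac1{m+1}\sum_e\Pr[\mathcal G_e]\le\frac1{m+1}+\frac m2\big(\beta+o(1)\big)\le\frac\mu2+\frac\mu4+o(1)<\mu .
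\]

To prove~\eqref{eq:pair}, consider the level $l=e+1$. It is near in type $e$ and far in type $e'$. Condition on all choices at the other levels except $\xi'=(\xi_{l+1},\dots,\xi_{e'})$. On the other levels, the example of type $e$ is now a fixed point $y_0$, and the example of type $e'$ is a point $y(\xi')$. The two differ only on the levels $l+1,\dots,e'$.

We first show that, with probability at least $1-1/k$ over $\xi'$, every pair that is $M^{-1/3}$-rigid for $g^{y(\xi')}$ is $M^{-1/4}$-rigid for $g^{y_0}$. This is trivial if $e'=l$. Otherwise consider $g^y_i-g^y_j-\alpha^{ij}\cdot(F_i-F_j)$. Among the coefficients counted by $\norm\cdot_*$, only those of the $tk$ monomials $p^b_a$ depend on $y$. Each of them is an affine function $L$ of the levels $l+1,\dots,e'$. On these levels
\[
y(\xi')=\Delta_M\big(v(\xi')+\bar e\big),
\]
where $v$ is the product of the maps $v_{S_{l+1}},\dots,v_{S_{e'}}$ and $\bar e$ is a fixed vector with entries in $[0,1]$. Let $\tilde L(\cdot)=L(\Delta_M(\cdot+\bar e))$.

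By Claim~\ref{cl:kernel}, no nonzero affine function vanishes on the image of $v$. So by Fact~\ref{fact:linear}, the coefficients of $\tilde L$ are $O^*(\norm{\tilde L\circ v}_2)$. Now $L(y_0)$ is the value of $\tilde L$ at a point with bounded coordinates. Hence Fact~\ref{fact:anti} gives $|L(y_0)|\le O^*(1)\,|L(y(\xi'))|$, except with probability $1/(tk^4)$. A union bound over the at most $tk^3$ choices of a pair and a monomial proves the assertion.

Finally, let $J$ be the set of values $i\in S_l$ for which $\mathcal G_e\cap\mathcal G_{e'}$ holds when $i_l=i$. For each $i\in J$, the classifier $g^{y(\xi')}$ is correct at $w(S_l,\xi_l,i)$, and $g^{y_0}$ is $(1/\gamma)$-robust at $(u(i),i)$. The pair $(S_l,\xi_l)$ is independent of $\xi'$. Apply Lemma~\ref{lem:far} to $g^{y(\xi')}$, then the assertion above, and then Lemma~\ref{lem:near} to $g^{y_0}$. Except with probability $O(k^{-1/4})$ we get $|J|\le\beta r+r^{2/3}+3$. Since $i_l$ is uniform in $S_l$, this proves~\eqref{eq:pair}. \qed

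\end{document}
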